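# Jumps of accretive operators in uniformly convex and uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We ask how discontinuous an everywhere defined accretive operator on a uniformly convex and uniformly smooth Banach space can be. We characterize the possible jumps and, for separable spaces, find the least codimension of a set on which demicontinuity can fail. This codimension is never 2. It is infinite for $L_p$ and $W_p^m$ on bounded domains, $1<p<\infty$, $p\ne2$. For a generic norm on $\mathbb R^d$, $d\ge3$, every accretive operator has at most countably many discontinuities. In finite dimensions we use these results to bound the set of solutions at which the adaptive Mann iteration is slow.*

**Key words:** *accretive mappings, points of discontinuity, one-complemented subspaces, nearest point projections, adaptive Mann iterations*

**AMS subject classifications:** Primary 47H06; Secondary 46B20, 47J25

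## 1. Introduction

Let $X$ be a $p$-smooth Banach space and let $S:X\to X$ be strongly accretive and bounded on bounded sets. Suppose that the equation

$$Sx=f \tag{1}$$

has a solution $x^*$. Kazimierski [10] constructed a Mann iteration for (1) which chooses its steps from the residuals and returns numbers $R_n\to0$ with $\|x_n-x^*\|^p\le R_n$. Its main feature is that $S$ may be discontinuous.

Continuity still affects the speed. We shall see that $R_n=O(n^{1-p})$ always holds, and that $R_n=o(n^{1-p})$ if $S$ is continuous at $x^*$. This leads to the question of how many discontinuities the operators in (1) can have, in particular in the spaces $\ell_p$, $L_p$ and $W_p^m$ listed in [10].

We first recall what is known. Veselý [19] proved that the points of norm discontinuity of an accretive operator on a separable Banach space form a set of the first category. Related results are due to Kolomý [13]. For monotone operators on separable spaces, Zajíček [20] covered the points whose value has dimension at least $r$ by countably many Lipschitz surfaces of codimension $r$. Alberti and Ambrosio [1] describe in detail the singular sets and the $BV$ regularity of monotone maps on $\mathbb R^d$. A monotone operator can always jump across a hyperplane, so for the whole singular set this theory stops at codimension one.

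Accretive operators turn out to behave differently, because norm-one projections are scarce. Bohnenblust [3] found finite-dimensional spaces in which only the trivial ones exist. Bosznay and Garay [4] showed that this is the typical situation (cf. also [12]). In $L_p(0,1)$, $p\ne2$, no proper subspace of finite codimension is one-complemented (cf. [17]).

Our goal is to describe the discontinuities when $X$ is uniformly convex and uniformly smooth. We show that the possible jumps are the bounded closed convex sets $K$ for which $I-P_K$ is nonexpansive, where $P_K$ is the nearest point projection. For separable $X$, the least dimension $r(X)$ of a nontrivial jump is also the least codimension of a set on which demicontinuity can fail. The main consequences are the following.

- We have $r(X)=1$ if and only if $X$ has a one-complemented hyperplane. The values taken by $r(X)$ are exactly $1,3,4,5,\dots,\infty$.
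- In $L_p$ and $W_p^m$ on bounded domains, $p\ne2$, no nontrivial jump is compact. Hence accretive operators are demicontinuous outside a set of infinite codimension. This statement is false for norm continuity.
- For a residual set of norms on $\mathbb R^d$, $d\ge3$, every accretive operator has at most countably many discontinuities, like a monotone function of one variable. The sizes of the jumps are locally $d$-summable, the exponent $d$ is sharp, and the operator lies locally in $W^1_{d-1}$.

Section 2 collects the tools. Sections 3, 4 and 5 treat the three items in turn, and Section 6 returns to the iteration.

## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space which is uniformly convex and uniformly smooth. In finite dimensions this means strictly convex and smooth. The open ball is denoted by $B(x,t)$.

The duality mapping $J_p:X\to X^*$ is defined by $\langle x,J_px\rangle=\|x\|^p$ and $\|J_px\|=\|x\|^{p-1}$. We put $J=J_2$. This map is a homeomorphism onto $X^*$, and $J(\lambda x)=\lambda Jx$ for all real $\lambda$ [6].

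**Definition 2.1.** *Let $U\subset X$ be open. An operator $S:U\to X$ is* accretive *if*

$$\langle Sx-Sy,J(x-y)\rangle\ge0\qquad\text{for all }x,y\in U.$$

*It is* strongly accretive *with constant $k>0$ if $S-kI$ is accretive. A map $T$ is* pseudocontractive *if $I-T$ is accretive.*

Adding $kI$ does not change the discontinuities, so every example below can be made strongly accretive. By a theorem of Fitzpatrick, Hess and Kato [7], an accretive operator on an open subset of a uniformly smooth space is locally bounded.

**Definition 2.2.** *The* jump *of an accretive operator $S$ at $x\in U$ is the set*

$$\hat Sx=\bigcap_{t>0}\overline{\operatorname{co}}\;S(B(x,t)\cap U).$$

The jump is bounded, closed and convex. It contains $Sx$ and all weak cluster points of sequences $(Sx_n)$ with $x_n\to x$. It is a single point if and only if $S$ is *demicontinuous* at $x$, that is, $Sx_n\rightharpoonup Sx$ whenever $x_n\to x$. In finite dimensions this is ordinary continuity.

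The next lemma is standard.

**Lemma 2.3.** *Let $S:U\to X$ be accretive and $x\in U$.*

(a) *If $a\in\hat Sx$ and $b\in\hat Sy$, then $\langle a-b,J(x-y)\rangle\ge0$.*

(b) *If $\langle Sy-a,J(y-x)\rangle\ge0$ for all $y\in U$, then $a\in\hat Sx$.*

**Proof.** (a) Let $\varepsilon>0$. By local boundedness and the continuity of $J$, we have $\langle Sx'-Sy',J(x-y)\rangle\ge-\varepsilon$ for $x'$ near $x$ and $y'$ near $y$. This inequality passes to closed convex hulls.

(b) For $z\in X$, a weak cluster point $b$ of $S(x+z/n)$ lies in $\hat Sx$ and satisfies $\langle a,Jz\rangle\le\langle b,Jz\rangle$. Since $J$ is onto, no functional strictly separates $a$ from $\hat Sx$. □

**Remark 2.4.** The operator $Nx=x/\|x\|$, $N0=0$, is accretive, and its jump at $0$ is the closed unit ball. Indeed, let $x\ne y$ with $s=\|x\|\ge t=\|y\|>0$, and put $\phi=J(x-y)/\|x-y\|$. Then

$$s-t\le\langle x-y,\phi\rangle\le s-t+t\langle Nx-Ny,\phi\rangle .$$

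The case $y=0$ is clear.

For a nonempty closed convex set $C$, the nearest point $a=P_Cy$ is characterized by

$$a\in C\quad\text{and}\quad\langle c-a,J(y-a)\rangle\le0\quad\text{for all }c\in C. \tag{2}$$

**Definition 2.5.** *A nonempty closed convex set $C$ is* admissible *if $I-P_C$ is nonexpansive.*

Translates and nonzero real multiples of admissible sets are admissible. In a Hilbert space every nonempty closed convex set is admissible.

**Definition 2.6.** *A subspace is* one-complemented *if it is the range of a linear projection of norm at most one. A space of finite dimension $d\ge3$ is* rigid *if all its one-complemented subspaces have dimension $0$, $1$ or $d$.*

**Remark 2.7.** For $d\ge3$ the rigid norms form an open dense set of norms on $\mathbb R^d$ [4]. The smooth, strictly convex norms form a residual set [11]. So a generic norm has all three properties. Since strictly convex $2$-smooth norms are dense, there are also rigid norms of this kind.

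**Definition 2.8.** *A* Lipschitz surface of codimension $r$ *is a set $\{w+F(w):w\in Y\}$, where $X=Y\oplus V$ with $Y$ closed and $\dim V=r$, and $F:Y\to V$ is Lipschitz.*

For $r=\dim X$ such a surface is a point.

## 3. Jumps in general spaces

We begin by magnifying an accretive operator at a point. The resulting condition has a counterpart at infinity: Reich's asymptotics for resolvents [18] lead to the same condition for the closure of the range of an $m$-accretive operator.

Let $K$ be nonempty, bounded, closed and convex. Its support function is $\sigma(\phi)=\max_{a\in K}\langle a,\phi\rangle$. Define

$$A_Kz=\partial\sigma(Jz)=\{a\in K:\langle a,Jz\rangle=\sigma(Jz)\}.$$

By (2), for every $\lambda>0$ we have $a\in A_Kz$ if and only if $P_K(a+z/\lambda)=a$. Hence $K$ is admissible if and only if

$$\|z-z'\|\le\|z-z'+\lambda(a-a')\|\qquad(\lambda>0,\ a\in A_Kz,\ a'\in A_Kz').$$

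The right-hand side is convex in $\lambda$, so this is equivalent to

$$\langle a-a',J(z-z')\rangle\ge0\qquad(a\in A_Kz,\ a'\in A_Kz'). \tag{3}$$

**Theorem 3.1.** *Every jump of an accretive operator $S:U\to X$ is admissible. Conversely, if $K$ is bounded and admissible, then every selection $S:X\to X$ of $A_K$ is accretive, and $\hat Sz=K$ whenever $Jz$ vanishes on $K-K$.*

**Proof.** After a translation, let $K=\hat S0$. A continuous convex function on a reflexive space is differentiable on a dense set [16]. Thus the set $D$ of all $\phi\in X^*$ for which $\partial\sigma(\phi)$ is a single point is dense.

Let $Jz\in D$. Every weak cluster point $b$ of $S(z/n)$ lies in $K$. By Lemma 2.3(a) it satisfies $\langle b-a,Jz\rangle\ge0$ for all $a\in K$. So $S(z/n)$ converges weakly to the only element of $A_Kz$. Since

$$\langle S(z/n)-S(z'/n),J(z-z')\rangle\ge0,$$

inequality (3) holds whenever $Jz,Jz'\in D$.

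Now let $a\in A_Kz$ and $a'\in A_Kz'$ be arbitrary, and put $\eta=J(z-z')$. Choose $\phi_n,\phi_n'\in D$ with

$$n(Jz-\phi_n)\to\eta,\qquad n(\phi_n'-Jz')\to\eta,$$

and let $a_n\in\partial\sigma(\phi_n)$, $a_n'\in\partial\sigma(\phi_n')$. As $\partial\sigma$ is monotone and $K$ is bounded,

$$\liminf_n\langle a-a_n,\eta\rangle\ge0,\qquad\liminf_n\langle a_n'-a',\eta\rangle\ge0 .$$

We also have $J(J^{-1}\phi_n-J^{-1}\phi_n')\to\eta$, so the case already treated gives $\liminf_n\langle a_n-a_n',\eta\rangle\ge0$. Adding the three inequalities proves (3).

Conversely, let $K$ be admissible and let $S$ be a selection of $A_K$. By (3), $S$ is accretive, and Lemma 2.3(b) gives $A_Kz\subset\hat Sz\subset K$. If $Jz$ vanishes on $K-K$, then $A_Kz=K$. □

A second magnification, now of the jump itself, produces linear projections. For a closed subspace $V$ put

$$W(V)=\{x\in X:Jx\text{ vanishes on }V\}.$$

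By (2), this is the fixed point set of $I-P_V$, and it contains $x-P_Vx$ for every $x$. It is invariant under real scalars and meets $V$ only in $0$.

Suppose that $V$ is admissible. Then $W(V)$ is convex, being the fixed point set of a nonexpansive map in a strictly convex space. Therefore (cf. [5])

$$X=W(V)\oplus V,\ \text{ and }I-P_V\text{ is a linear projection onto }W(V)\text{ of norm at most one.} \tag{4}$$

**Proposition 3.2.** *Let $K$ be bounded, separable and admissible, and let $V$ be the closed linear span of $K-K$.*

(a) *The subspace $V$ is admissible.*

(b) *If $1\le\dim V=r<\infty$, then $X$ has one-complemented subspaces $W\subset W'$ of codimensions $r$ and $r-1$.*

**Proof.** For $y\in K$ the admissible sets $C_n=n(K-y)$ increase. Let $C$ be the closure of their union, that is, the tangent cone of $K$ at $y$. For each $x$, the sequence $(P_{C_n}x)$ is minimizing for the distance from $x$ to $C$. By uniform convexity it converges to $P_Cx$. Hence every tangent cone of $K$ is admissible.

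(a) Let $(a_i)_{i\ge1}$ be dense in $K$ and take $y=\sum_i2^{-i}a_i$. Then $y\pm2^{-i-j}(a_i-a_j)\in K$ for all $i,j$, so $C=V$.

(b) Choose a relative boundary point $y$ of $K$ at which the supporting hyperplane in the affine hull of $K$ is unique. A point of contact with an inscribed Euclidean ball will do. Then $C$ is a closed half-space of $V$, bounded by a subspace $V'$ of dimension $r-1$.

If $P_Cx\notin V'$, then $P_Cx$ is a local minimizer of $\|x-\cdot\|$ on $V$. In that case $P_Vx=P_Cx\notin-C$. It follows that

$$P_{V'}x=P_Cx\ \text{ if }P_Vx\in-C,\qquad P_{V'}x=P_{-C}x\ \text{ if }P_Vx\in C,$$

the second formula by symmetry.

By (4) the map $P_V$ is linear, so these two conditions define opposite closed half-spaces of $X$. The map $I-P_{V'}$ is nonexpansive on each of them, and hence on $X$. Now apply (4) to $V$ and $V'$, and put $W=W(V)$, $W'=W(V')$. □

**Definition 3.3.** *We denote by $r(X)$ the least dimension of a bounded admissible set with more than one point. If no such set has finite dimension, then $r(X)=\infty$.*

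Remark 2.4 and Theorem 3.1 give $r(X)\le\dim X$. The covering argument in the next proof is adapted from Zajíček [20].

**Theorem 3.4.** *Let $X$ be separable and let $1\le r\le\dim X$ be an integer. The following are equivalent.*

(i) *$r\le r(X)$.*

(ii) *Every accretive $S:X\to X$ is demicontinuous outside countably many Lipschitz surfaces of codimension $r$.*

*If $r(X)<\infty$, some accretive operator with bounded range fails to be demicontinuous at every point of a closed subspace of codimension $r(X)$.*

**Proof.** Assume (i) and fix a countable dense set $Q\subset X$. For $a\in Q$ and linearly independent $v_1,\dots,v_r\in Q$ put

$$\delta=\tfrac14\min\Big\{\Big\|\sum t_iv_i\Big\|:\sum|t_i|=1\Big\}.$$

Let $E$ be the set of all $x$ such that each of the points $a\pm v_i$ lies within distance $\delta$ of $\hat Sx$.

If $S$ is not demicontinuous at $x$, then $\dim\hat Sx\ge r$ by Theorem 3.1. So $\hat Sx$ contains points $a'\pm v_i'$ with independent $v_1',\dots,v_r'$. Approximating $a'$ and the $v_i'$ from $Q$, we see that $x$ lies in one of the countably many sets $E$.

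Let $x\ne y$ belong to $E$ and put $\phi=J(x-y)/\|x-y\|$. Apply Lemma 2.3(a) to points of $\hat Sx$ near $a\pm v_i$ and points of $\hat Sy$ near $a\mp v_i$. This gives $|\langle v_i,\phi\rangle|\le\delta$. Thus $|\langle v,\phi\rangle|\le\|v\|/4$ on $V=\operatorname{span}\{v_i\}$.

Write $x-y=w+v$ with $v\in V$ and $w$ in a fixed closed complement $Y$. Then

$$\|v\|-\|w\|\le\|x-y\|=\langle w+v,\phi\rangle\le\|w\|+\tfrac14\|v\|,$$

so $\|v\|\le3\|w\|$. Hence $E$ is the graph of a Lipschitz map from a subset of $Y$ into $V$. Extending this map coordinatewise proves (ii).

Now let $r(X)<\infty$. Take a bounded admissible set $K$ of dimension $r(X)$, and put $W=W(\operatorname{span}(K-K))$. By Proposition 3.2 and (4), $W$ is a closed subspace of codimension $r(X)$. By Theorem 3.1, a selection of $A_K$ has the jump $K$ at every point of $W$.

Finally, let $r>r(X)$. Every $r$-dimensional subspace $V$ then meets $W$ in at least a line. A Lipschitz surface as in Definition 2.8 meets each translate of $V$ only once, so its intersection with $W$ is closed and nowhere dense in $W$. By Baire's theorem, (ii) fails. □

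**Corollary 3.5.**

(a) *$r(X)=1$ if and only if $X$ has a one-complemented hyperplane.*

(b) *If $X$ is rigid, then $r(X)=\dim X$.*

(c) *The value $r(X)=2$ does not occur.*

(d) *If $\dim X=d<\infty$, the largest Hausdorff dimension of the discontinuity set of an accretive operator on $X$ is $d-r(X)$.*

**Proof.** Let $Px=x-\langle x,\phi\rangle v$ be a projection onto $\ker\phi$ of norm at most one. Then

$$\langle z,\phi\rangle\langle v,Jz\rangle=\langle z-Pz,Jz\rangle\ge0 .$$

Hence $x\mapsto(\operatorname{sign}\langle x,\phi\rangle)\,v$ is accretive, and it has the jump $[-v,v]$. This proves one half of (a). The other half and (b) follow from Proposition 3.2(b). By the same proposition, a two-dimensional jump yields a one-complemented hyperplane, which proves (c). Part (d) follows from Theorem 3.4. □

In particular $r(\ell_p)=1$, as for Hilbert spaces.

## 4. Jumps in Lebesgue and Sobolev spaces

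Let $\Omega\subset\mathbb R^d$ be a bounded domain and let $1<p<\infty$, $p\ne2$. By a *space of order* $m\ge0$ we mean a closed subspace of $W_p^m(\Omega)$ which contains $C_c^\infty(\Omega)$, with the norm

$$\|x\|^p=\sum_{|\alpha|\le m}\|\partial^\alpha x\|_{L_p}^p .$$

For $m=0$ this is $L_p(\Omega)$. With $\psi(s)=|s|^{p-1}\operatorname{sign}s$ we have

$$\langle v,J_px\rangle=\sum_{|\alpha|\le m}\int_\Omega\partial^\alpha v\;\psi(\partial^\alpha x). \tag{5}$$

We use the ultrapower $X_{\mathcal U}\supset X$ along a free ultrafilter $\mathcal U$ on $\mathbb N$ [8]. It is again uniformly convex and uniformly smooth, and its duality mapping acts termwise.

Let $C\subset X$ be admissible, and suppose that its bounded subsets are relatively compact. The point of $C$ nearest to the class of $(u_n)$ is then $\lim_{\mathcal U}P_Cu_n$. Consequently

$$\text{such a set }C\text{ is also admissible in }X_{\mathcal U}. \tag{6}$$

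We test admissibility with oscillating sequences of the kind used by Opial [15].

**Lemma 4.1.** *Let $Z$ be a space of order $l$, and let $V\subset Z$ be a closed subspace which is admissible in $Z_{\mathcal U}$. Then $\partial^\alpha v=0$ for all $v\in V$ and $|\alpha|=l$.*

**Proof.** Write $M(h)$ for the mean of a $2\pi$-periodic function $h$. Consider the smooth periodic functions with $M(h)=M(\psi(h))=0$. This set is invariant under scalars and contains $\cos ns$ and $\sin ns$ for all $n\ge1$.

If it were closed under addition, density would give $M(\psi(h))=0$ for every $h\in L_p(0,2\pi)$ of mean zero. But the function equal to $2$ on one third of the period and to $-1$ elsewhere has $M(\psi(h))=(2^{p-1}-2)/3\ne0$. So there are smooth periodic $h_1,h_2$ of mean zero with

$$M(\psi(h_1))=M(\psi(h_2))=0,\qquad M(\psi(h_1+h_2))\ne0 .$$

For smooth periodic $h$ of mean zero, let $H$ be the periodic function of mean zero with $H^{(l)}=h$. Fix $\chi\in C_c^\infty(\Omega)$ and $\xi\in\mathbb R^d\setminus\{0\}$, and put

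$$u_n^h(t)=n^{-l}\chi(t)H(n\,\xi\cdot t).$$

Uniformly on $\Omega$ we have $\partial^\alpha u_n^h=O(1/n)$ for $|\alpha|<l$, and $\partial^\alpha u_n^h=\xi^\alpha\chi\,h(n\xi\cdot t)+O(1/n)$ for $|\alpha|=l$. The function $\psi$ is multiplicative. So (5) and the Riemann–Lebesgue lemma give

$$\lim_n\langle v,J_pu_n^h\rangle=M(\psi(h))\sum_{|\alpha|=l}\psi(\xi^\alpha)\int_\Omega\psi(\chi)\,\partial^\alpha v. \tag{7}$$

Thus the classes of $(u_n^{h_1})$ and $(u_n^{h_2})$ belong to $W(V)\subset Z_{\mathcal U}$. By (4), so does their sum $(u_n^{h_1+h_2})$. Therefore the sum over $\alpha$ in (7) vanishes for every $v\in V$.

This sum is a polynomial in $\psi(\xi_1),\dots,\psi(\xi_d)$, so all its coefficients vanish. Since the functions $\psi(\chi)$ are dense in $L_{p/(p-1)}(\Omega)$, the lemma follows. □

The next theorem is a nonlinear relative of the estimates of Benyamini and Lin [2] for compact perturbations of the identity on $L_p$.

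**Theorem 4.2.** *Let $X$ be a space of order $m\ge0$, with $1<p<\infty$, $p\ne2$. Then every compact admissible set is a single point. In particular $r(X)=\infty$.*

**Proof.** Let $K$ be compact and admissible, and let $V$ be the closed span of $K-K$. By (6) and Proposition 3.2(a), $V$ is admissible both in $X$ and in $X_{\mathcal U}$. By Lemma 4.1 it consists of polynomials of degree less than $m$. For $m=0$ this means $V=\{0\}$.

Suppose that $V\ne\{0\}$, and let $l<m$ be the largest degree occurring in $V$. The closure $Z$ of $X$ in $W_p^l(\Omega)$ is a space of order $l$. For $v\in V$ and $x\in X$, the expression (5) is the same in $X$ and in $Z$. By (2), the nearest point $P_Vx$ is therefore the same for both norms.

By (4), this point depends linearly on $x\in X$. Also $\|x-P_Vx\|_Z\le\|x\|_Z$, since $0\in V$. So $I-P_V$ is nonexpansive on a dense subspace of $Z$, and by continuity $V$ is admissible in $Z$.

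Since $\dim V<\infty$, we may apply (6) and Lemma 4.1 again. Thus all derivatives of order $l$ vanish on $V$, which contradicts the choice of $l$. □

Together with Corollary 3.5 and Remark 2.7, this shows that the values of $r(X)$ are exactly $1,3,4,\dots,\infty$.

**Corollary 4.3.** *Let $X$ be as in Theorem 4.2 and let $S:X\to X$ be accretive.*

(a) *For every $r$, the operator $S$ is demicontinuous outside countably many Lipschitz surfaces of codimension $r$.*

(b) *Let $L$ be a finite-dimensional subspace. For a residual set of $a\in X$, the operator $S$ is demicontinuous at every point of $a+L$.*

(c) *Let $S=S_1+S_2$, where $S_1$ is norm continuous at $x$ and $S_2$ maps a neighbourhood of $x$ into a compact set. Then $S$ is norm continuous at $x$. In particular, a pseudocontractive map $T:X\to X$ which maps bounded sets into compact sets is continuous.*

**Proof.** Part (a) follows from Theorems 3.4 and 4.2.

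For (b), take $r>\dim L$ and let $\Gamma$ be one of the surfaces in (a), with $V$ as in Definition 2.8. The $F_\sigma$ set $\Gamma+L$ meets each translate of $V$ in a Lipschitz image of $L$, which has $r$-dimensional measure zero. So $\Gamma+L$ has empty interior and is of the first category.

In (c), let $C$ be a compact convex set which contains the values of $S_2$ near $x$. Then $\hat Sx\subset S_1x+C$, so $\hat Sx$ is a point by Theorems 3.1 and 4.2. Thus $S_2$ is demicontinuous at $x$. On $C$, weak and norm convergence coincide. □

All three statements fail in $\ell_p$ and in $L_2$, by the example in the proof of Corollary 3.5.

**Remark 4.4.** In (a), demicontinuity cannot be replaced by norm continuity. On $L_p(0,1)$ let $Sx=N((x-1)_+)$. Put $z=(x-1)_+$ and $z'=(y-1)_+$. Distinguishing which of $z,z'$ vanish at a given point, we obtain the pointwise inequality

$$(Nz-Nz')\,\psi(x-y)\ge(Nz-Nz')\,\psi(z-z').$$

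So $S$ is accretive by Remark 2.4. It vanishes on the set $C=\{x:x\le1\}$, which has empty interior, and $\|Sx\|=1$ elsewhere. Hence $S$ is norm discontinuous at every point of $C$.

A Lipschitz hypersurface meets each line at most once for an open set of directions, and thus for some direction in $L_\infty$. Its trace on $L_\infty$ is therefore closed and nowhere dense. Since $C$ contains the unit ball of $L_\infty$, countably many Lipschitz hypersurfaces cannot cover $C$.

## 5. Jumps in finite-dimensional spaces

Let $\dim X=d<\infty$. By Theorem 3.4, all accretive operators on $X$ have at most countably many discontinuities if and only if $r(X)=d$. This holds for rigid spaces, and hence for a generic norm when $d\ge3$.

We now make this quantitative. For an accretive $S:X\to X$ put

$$\omega(x,t)=\operatorname{diam}S(B(x,t)),\qquad\omega(x)=\lim_{t\to0}\omega(x,t),$$

$$\Pi(x,t)=\{f\in X:\langle Sy-f,J(y-x)\rangle>0\text{ whenever }\|y-x\|=t/2\}.$$

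Since $J$ is onto, separation gives $\Pi(x,t)\subset\overline{\operatorname{co}}\,S(B(x,t))$.

Moreover, disjoint balls $B(x_1,t_1)$ and $B(x_2,t_2)$ have disjoint sets $\Pi$. To see this, let $e=N(x_2-x_1)$, $y_1=x_1+t_1e/2$ and $y_2=x_2-t_2e/2$. A common point $f$ would give

$$\langle Sy_1-f,Je\rangle>0>\langle Sy_2-f,Je\rangle .$$

This contradicts accretivity, because $y_2-y_1$ is a positive multiple of $e$.

**Lemma 5.1.** *Let $r(X)=d$. There is $\nu\in(0,\frac12)$, depending only on $X$, with the following property. If $S$ is accretive and*

$$\omega(x,\nu t)\ge\tfrac12\,\omega(x,t)>0, \tag{8}$$

*then $\Pi(x,t)$ contains a ball of radius $\nu\,\omega(x,t)$.*

**Proof.** Otherwise there is a counterexample $S_n$ for each $\nu=1/n$, $n\ge3$. By translation and scaling we may assume $x=0$, $t=1$, $S_n0=0$ and $\operatorname{diam}S_n(B(0,1))=1$.

The pointwise limit $S=\lim_{\mathcal U}S_n$ is accretive on $B(0,1)$. If $\|y_n\|\le\frac12$ and $y=\lim_{\mathcal U}y_n$, then $\lim_{\mathcal U}S_ny_n\in\hat Sy$ by Lemma 2.3(b).

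By (8) there are $y_n\to0$ with $\|S_ny_n\|\ge\frac15$. As $S0=0$, the jump $\hat S0$ has more than one point. By Theorem 3.1 it has dimension $d$, so it contains a closed ball with some centre $a$ and radius $2\delta>0$.

For $n>1/\delta$, the set $\Pi(0,1)$ belonging to $S_n$ does not contain $B(a,\delta)$. So there are $f_n\in B(a,\delta)$ and $z_n$ with $\|z_n\|=\frac12$ and $\langle S_nz_n-f_n,Jz_n\rangle\le0$. In the limit we obtain $f$, $z$ and $b\in\hat Sz$ with

$$\|f-a\|\le\delta,\qquad\|z\|=\tfrac12,\qquad\langle b-f,Jz\rangle\le0 .$$

But $f+2\delta z\in\hat S0$, so Lemma 2.3(a) gives $\langle b-f,Jz\rangle\ge\delta/2$. This is a contradiction. □

For $0<\gamma<1$ let

$$E_\gamma=\Big\{x:\limsup_{t\to0}t^{-\gamma}\omega(x,t)=\infty\Big\}$$

be the set of points at which $S$ is not Hölder continuous with exponent $\gamma$. We write $\mathcal H^s$ for Hausdorff measure.

**Theorem 5.2.** *Let $r(X)=\dim X=d<\infty$, for instance let $X$ be rigid. There are $C>0$ and $\gamma_0\in(0,1)$, depending only on $X$, such that every accretive $S:X\to X$ satisfies*

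(a) *$\displaystyle\sum_{x\in U}\omega(x)^d\le C\,(\operatorname{diam}S(U))^d$ for every bounded open set $U$;*

(b) *$\mathcal H^{d\gamma}(E_\gamma)=0$ for $0<\gamma\le\gamma_0$.*

**Proof.** Let $B(x_i,t_i)\subset U$ be disjoint balls satisfying (8). The sets $\Pi(x_i,t_i)$ are disjoint and lie in a closed ball of radius $\operatorname{diam}S(U)$. Comparing volumes and using Lemma 5.1, we get

$$\sum_i\omega(x_i,t_i)^d\le\nu^{-d}(\operatorname{diam}S(U))^d. \tag{9}$$

At a point of discontinuity, (8) holds for all small $t$. Applying (9) to finitely many such points at a time proves (a).

For (b), define $\gamma_0$ by $\nu^{\gamma_0}=\frac12$. Let $x\in E_\gamma\cap U$ and $L>0$. The sequence $b_i=\nu^{-i\gamma}\omega(x,\nu^i)$ is unbounded, so $b_{i+1}\ge\max\{b_i,L\}$ for infinitely many $i$. Since $\nu^\gamma\ge\frac12$, the corresponding radii $t=\nu^i$ satisfy (8) and $\omega(x,t)\ge Lt^\gamma/2$.

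By the $5r$-covering theorem [14], there are disjoint balls $B(x_i,t_i)\subset U$ of this kind, with radii below any given bound, such that the balls $B(x_i,5t_i)$ cover $E_\gamma\cap U$. By (9),

$$\sum_it_i^{d\gamma}\le\Big(\frac{2\operatorname{diam}S(U)}{\nu L}\Big)^d .$$

Letting $L\to\infty$ proves (b). □

Both exponents are sharp.

**Proposition 5.3.** *Let $\dim X=d<\infty$.*

(a) *For every positive sequence $(t_i)\in\ell_d$, there are an accretive $S:X\to X$ and a bounded sequence of distinct points $x_i$ with $\omega(x_i)=2t_i$.*

(b) *For every $\gamma\in(0,1)$, there is an accretive $S:X\to X$ for which $E_\gamma$ has Hausdorff dimension at least $d\gamma$.*

**Proof.** Accretivity means that $s\mapsto\langle S(x+se),Je\rangle$ is nondecreasing for all $x,e$. So an operator is accretive if every segment splits into finitely many closed segments on each of which it agrees with an accretive operator. Pointwise limits of accretive operators are accretive as well.

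(a) Arrange the $t_i$ in decreasing order, and fix a ball whose volume exceeds $\sum_i\operatorname{vol}B(0,2t_i)$. In it choose successively points $x_i$ with $\|x_i-x_j\|>2t_j$ for all $j<i$. The balls $B(x_i,t_i)$ have disjoint closures.

Put $Sx=x_i+t_iN(x-x_i)$ on $B(x_i,t_i)$, and $Sx=x$ elsewhere. The formulas agree on the spheres. Treating finitely many balls first and passing to the limit, we see that $S$ is accretive.

(b) We use nested radial stretchings, as in Ponomarev's example (cf. [9]). Let $0<\gamma'<\gamma$, let $\rho$ be small, and put $\tau=\rho^{1/\gamma'}$. Choose $M\ge c\rho^{-d}$ disjoint closed balls of radius $\rho$ in $B(0,1)$, with centres $y_i$. Here $c>0$ does not depend on $\rho$.

Let $S_0=I$. Define $S_{n+1}$ to be the identity outside these balls, and put

$$S_{n+1}x=\begin{cases}y_i+\rho N(x-y_i)&\text{if }\tau\le\|x-y_i\|\le\rho,\\ y_i+\rho S_n\big((x-y_i)/\tau\big)&\text{if }\|x-y_i\|\le\tau.\end{cases}$$

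The operators $S_n$ are accretive and $\sup_x\|S_{n+1}x-S_nx\|=O(\rho^n)$. Let $S$ be their limit.

The attractor of the maps $z\mapsto y_i+\tau z$ has dimension $\log M/\log(1/\tau)$ [14]. Each of its points satisfies $\omega(x,3\tau^n)\ge2\rho^n=2\tau^{n\gamma'}$ for all $n$, and so lies in $E_\gamma$. This dimension tends to $d\gamma'$ as $\rho\to0$.

Each such $S$ is the identity outside $B(0,1)$. As in (a), we may place rescaled copies with $\gamma'\to\gamma$ and $\rho\to0$ in disjoint balls, which completes the proof. □

The lack of projections also improves the derivative. Let $\kappa$ be the least codimension of a proper one-complemented subspace of $X$.

**Theorem 5.4.** *Let $\dim X=d<\infty$. If $\kappa\ge2$, every accretive $S:X\to X$ lies locally in $W^1_\kappa$. If $\kappa=1$, some accretive operator does not lie locally in $W^1_1$.*

**Proof.** The second statement follows from the example in the proof of Corollary 3.5.

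Let $\kappa\ge2$ and let $M\ne0$ be linear and accretive. The operators $(I+\lambda M)^{-1}$, $\lambda>0$, have norm at most one. Any cluster point $P$ as $\lambda\to\infty$ satisfies $MP=0$ and fixes $\ker M$. So $\ker M$ is one-complemented, and $M$ has rank at least $\kappa$.

Fix a Euclidean structure and denote singular values by $s_1\ge\dots\ge s_d$. The accretive matrices of norm one form a compact set. Hence there is $\delta>0$ such that $s_\kappa(M)\ge\delta\|M\|$ for all accretive $M$. Since $\|(I+M)^{-1}\|\le1$, we may also assume $s_d(I+M)\ge\delta$.

Thus $s_i(I+M)\ge\max\{\delta,\delta\|M\|-1\}$ for $i\le\kappa$, and therefore

$$\|M\|^\kappa\le C\,|\det(I+M)| .$$

The operator $S$ is locally bounded, and it is almost everywhere continuous by Theorem 3.4. Its mollifications $S_\varepsilon$ are accretive, and so are the matrices $DS_\varepsilon(x)$. Since $I+S_\varepsilon$ is injective, every ball $B$ satisfies

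$$\int_B\|DS_\varepsilon\|^\kappa\le C\int_B|\det(I+DS_\varepsilon)|=C\operatorname{vol}\big((I+S_\varepsilon)(B)\big).$$

The right-hand side stays bounded as $\varepsilon\to0$. As $\kappa>1$, weak compactness finishes the proof. □

For rigid spaces $\kappa=d-1$. The operator $N$ shows that this exponent cannot be raised to $d$.

## 6. Adaptive Mann iterations near jumps

Let $X$ be $p$-smooth, that is,

$$\|x-y\|^p\le\|x\|^p-p\langle y,J_px\rangle+G_p\|y\|^p\qquad\text{for all }x,y\in X,$$

and put $q=p/(p-1)$. Let $S:X\to X$ be strongly accretive with constant $k$ and bounded on bounded sets, and let $f=Sx^*$.

**Algorithm 6.1** ([10, Algorithm 3.1]). *Start from $x_0$ and $R_0\ge\|x_0-x^*\|^p$. Stop if $g_n=Sx_n-f$ vanishes. Otherwise determine $\beta_n\in(0,1)$ from*

$$pkD_n\beta_n^q=1-\beta_n,\qquad D_n=\Big(\frac{kR_n}{G_p\|g_n\|^p}\Big)^{q-1},$$

*and put*

$$x_{n+1}=x_n-\frac{1-\beta_n}{pk\beta_n}\,g_n,\qquad R_{n+1}=\Big(1-\frac{1-\beta_n}{q}\Big)R_n .$$

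It is shown in [10, Section 3] that $\|x_n-x^*\|^p\le R_n$ for all $n$. We consider runs that do not stop.

Either $\beta_n\le\frac12$ or $1-\beta_n\ge2^{-q}pkD_n$. Let $0\le\gamma<1$ and $\theta=(1-\gamma)/(p-1)$. The inequality $(1-u)^{-\theta}\ge1+\theta u$ now gives

$$R_{n+1}^{-\theta}-R_n^{-\theta}\ge c\,\min\Big\{R_n^{-\theta},\ \big(R_n^{\gamma/p}/\|g_n\|\big)^q\Big\} \tag{10}$$

with $c>0$ independent of $n$.

Take $\gamma=0$. Since $(g_n)$ is bounded, (10) yields $R_n=O(n^{1-p})$. If $S$ is norm continuous at $x^*$, the right-hand side of (10) tends to infinity, and so $R_n=o(n^{1-p})$.

**Theorem 6.2.** *Let $X$ be $p$-smooth and strictly convex, of finite dimension $d$. For non-terminating runs of Algorithm 6.1 the following hold.*

(a) *For every strongly accretive $S$, we have $R_n=o(n^{1-p})$ for all solutions $x^*$ outside countably many Lipschitz surfaces of codimension $r(X)$. If $X$ is rigid, at most countably many solutions are exceptional.*

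(b) *Let $r(X)=d$ and $0<\gamma\le\gamma_0$. For every strongly accretive $S$, we have $R_n=O(n^{-(p-1)/(1-\gamma)})$ for all $x^*$ outside a set of $\mathcal H^{d\gamma}$-measure zero.*

(c) *There are a strongly accretive $S$ and a subspace $W$ of codimension $r(X)$ such that, for every $x^*\in W$, each run whose iterates avoid $W$ satisfies $\liminf_n n^{p-1}R_n>0$.*

*The exceptional sets in* (a) *and* (b) *do not depend on $x_0$ or $R_0$.*

**Proof.** Part (a) follows from the discussion above, Theorem 3.4 and Corollary 3.5.

If $x^*\notin E_\gamma$, then $\|g_n\|=O(R_n^{\gamma/p})$. The right-hand side of (10) is then bounded below by a positive constant, so (b) follows from Theorem 5.2.

For (c), take $K$ and $W$ as in the proof of Theorem 3.4, with $0$ in the relative interior of $K$. Let $S_0$ be a selection of $A_K$ which vanishes on $W$, and put $S=kI+S_0$.

For $x\notin W$ the functional $Jx$ is not constant on $K$. So $S_0x$ lies on the relative boundary of $K$, and $\|S_0x\|\ge\delta$ for a fixed $\delta>0$. Since $x_n\to x^*$, we get $\|g_n\|\ge\delta/2$ for large $n$. Then

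$$1-\beta_n\le pkD_n\le CR_n^{q-1},$$

and hence $R_{n+1}^{1-q}\le R_n^{1-q}+C'$. As $(q-1)(p-1)=1$, this proves (c). □

## 7. Conclusions

In a separable, uniformly convex and uniformly smooth space, the number $r(X)$ determines the codimension of the set on which an accretive operator can jump. Jumps across hypersurfaces, familiar from Hilbert spaces and $\ell_p$, require a one-complemented hyperplane. They are absent from $L_p$ and $W_p^m$ for $p\ne2$, and from a generic space of finite dimension at least three.

Our proofs use the convexity of the norm, so they do not cover every $p$-smooth space. We also leave open whether some infinite-dimensional $p$-smooth space admits only accretive operators with at most countably many discontinuities.

## References

[1] G. ALBERTI, L. AMBROSIO, *A geometrical approach to monotone functions in $\mathbb R^n$*, Math. Z. **230**(1999), 259–316.

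[2] Y. BENYAMINI, P. K. LIN, *An operator on $L^p$ without best compact approximation*, Israel J. Math. **51**(1985), 298–304.

[3] F. BOHNENBLUST, *Subspaces of $l_{p,n}$ spaces*, Amer. J. Math. **63**(1941), 64–72.

[4] A. P. BOSZNAY, B. M. GARAY, *On norms of projections*, Acta Sci. Math. (Szeged) **50**(1986), 87–92.

[5] B. CALVERT, *Convergence sets in reflexive Banach spaces*, Proc. Amer. Math. Soc. **47**(1975), 423–428.

[6] I. CIORANESCU, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer, Dordrecht, 1990.

[7] P. M. FITZPATRICK, P. HESS, T. KATO, *Local boundedness of monotone-type operators*, Proc. Japan Acad. **48**(1972), 275–277.

[8] S. HEINRICH, *Ultraproducts in Banach space theory*, J. Reine Angew. Math. **313**(1980), 72–104.

[9] S. HENCL, P. KOSKELA, *Lectures on Mappings of Finite Distortion*, Lecture Notes in Math. 2096, Springer, Cham, 2014.

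[10] K. S. KAZIMIERSKI, *Adaptive Mann iterations for nonlinear accretive and pseudocontractive operator equations*, Math. Commun. **13**(2008), 33–44.

[11] V. KLEE, *Some new results on smoothness and rotundity in normed linear spaces*, Math. Ann. **139**(1959), 51–63.

[12] T. KOBOS, *A uniform estimate of the relative projection constant*, arXiv:1508.03518.

[13] J. KOLOMÝ, *On accretive multivalued mappings in Banach spaces*, Comment. Math. Univ. Carolin. **31**(1990), 701–710.

[14] P. MATTILA, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, 1995.

[15] Z. OPIAL, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73**(1967), 591–597.

[16] R. R. PHELPS, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

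[17] B. RANDRIANANTOANINA, *Norm-one projections in Banach spaces*, Taiwanese J. Math. **5**(2001), 35–95.

[18] S. REICH, *On the asymptotic behavior of nonlinear semigroups and the range of accretive operators*, J. Math. Anal. Appl. **79**(1981), 113–126.

[19] L. VESELÝ, *Some new results on accretive multivalued operators*, Comment. Math. Univ. Carolin. **30**(1989), 45–55.

[20] L. ZAJÍČEK, *On the points of multiplicity of monotone operators*, Comment. Math. Univ. Carolin. **19**(1978), 179–189.
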